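# The exact price in accuracy of equalized odds postprocessing with a noisy attribute

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awasthi, Kleindessner and Morgenstern (2020) gave conditions under which equalized odds postprocessing does not increase bias when it is trained on a noisy protected attribute. They left open when, and by how much, the noise can increase the error. We answer both questions under their conditions. The error grows by a factor of at most $2$, and this is tight. The best factor that any postprocessing rule can guarantee is exactly $(4-r)/(3-r)$, where $r\le 1$ is the ratio of the two label frequencies. For balanced labels the optimal factor is $3/2$ and the optimal additive loss is $1/6$. For rules that never increase bias, the lower bound holds under arbitrarily rare independent flips of the attribute. An explicit rule matches it without knowing the noise and keeps the bias guarantee. We also determine all base rates and noise distributions under which equalized odds postprocessing never loses accuracy.

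## 1 INTRODUCTION

The equalized odds (EO) method of Hardt et al. (2016) turns a given classifier into one whose error rates agree across protected groups. In practice, the group labels in its training data may be wrong. Awasthi et al. (2020) proved that, under two conditions on the noise, the method still does not increase the bias of the given classifier.

Much less is known about its error. Awasthi et al. compared the predictor trained on the noisy attribute with the one trained on the true attribute. They proved that the former is at least as accurate in a fully symmetric case, and they saw only small violations elsewhere. They named two problems as a key question for future work: to understand when this comparison holds, and to bound its violation.

Our main result is the exact size of the violation that no postprocessing rule can avoid. Take balanced labels and flip the attribute independently with any probability $\gamma\in(0,1/2]$. There are distributions on which EO with the true attribute has error $1/3$, while every rule that never increases bias has error arbitrarily close to $1/2$. This is the worst case. A suitable mixture of the EO predictor with a constant always achieves the factor $3/2$, and another mixture always achieves the additive loss $1/6$. We obtain both optimal constants for every label distribution.

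For the unmodified method, the worst-case factor is exactly $2$. Apart from two degenerate kinds of noise, the method is guaranteed to lose no accuracy if and only if the label is a fair coin that is independent of the true and noisy attributes.

## 2 EQUALIZED ODDS

Let $Y\in\{-1,+1\}$ be the label, $A\in\{0,1\}$ the protected attribute and $\widetilde Y\in\{-1,+1\}$ a given predictor. All base rates $\Pr[Y=y,A=a]$ are positive, and we work with distributions rather than samples. For a predictor $\widehat Y$, let $\operatorname{Error}(\widehat Y)=\Pr[\widehat Y\ne Y]$ and
$$\operatorname{Bias}_y(\widehat Y)=\big|\Pr[\widehat Y=1\mid Y=y,A=0]-\Pr[\widehat Y=1\mid Y=y,A=1]\big|.$$

A *derived predictor* is specified by four numbers $p_{\tilde y,a}\in[0,1]$. It outputs $+1$ with probability $p_{\widetilde Y,A}$. The EO method chooses these numbers to minimize the error subject to both biases being zero, which is a linear program. We adopt the tie-breaking convention of Awasthi et al.: if a constant predictor is optimal, the method returns it. Other ties are broken arbitrarily.

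Exchanging the names of the labels if necessary, assume that $+1$ is the rarer label, and put
$$m=\Pr[Y=1]\le\frac12,\qquad r=\frac{m}{1-m}\in(0,1],\qquad \rho=\frac{4-r}{3-r}\in\Big(\frac43,\frac32\Big].$$
The constant predictor $-1$ has error $m$.

## 3 ANALYSIS OF THE ERROR UNDER PERTURBATION

Section 3.1 fixes the model. Sections 3.2 and 3.3 give matching bounds for arbitrary rules, and Section 3.4 treats the EO method itself. All proofs are in Appendix A.2.

### 3.1 Noise Model

We use the model of Awasthi et al. Training has access to the law of $(Y,A_c,\widetilde Y)$, where $A_c\in\{0,1\}$ is a corrupted attribute. At test time the chosen probabilities are applied with the true attribute $A$. Error and bias always refer to test time. We write $\widehat Y_{\rm corr}$ and $\widehat Y_{\rm true}$ for the EO predictors trained with $A_c$ and with $A$.

An *instance* is a law of $(Y,A,A_c,\widetilde Y)$. It is *admissible* if it meets the two sets of assumptions in their paper.

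**Assumptions I**

(a) $\widetilde Y$ and $A_c$ are conditionally independent given $(Y,A)$.

(b) The flip probabilities $\gamma_{y,a}=\Pr[A_c\ne A\mid Y=y,A=a]$ satisfy $\gamma_{y,a}<1$ and $\gamma_{y,0}+\gamma_{y,1}\le1$.

**Assumption II**

For both $a$, $\Pr[\widetilde Y=1\mid Y=1,A=a]>\Pr[\widetilde Y=1\mid Y=-1,A=a]$.

Their Theorem 1 states that Assumptions I imply
$$\operatorname{Bias}_y(\widehat Y_{\rm corr})\le F_y\cdot\operatorname{Bias}_y(\widetilde Y),\qquad F_y=\sum_a\Pr[A\ne a\mid Y=y,A_c=a]\le1. \tag{1}$$
Their Theorem 2 states that
$$\operatorname{Error}(\widehat Y_{\rm corr})\le\operatorname{Error}(\widehat Y_{\rm true}) \tag{2}$$
for admissible instances in which all base rates are $1/4$ and all $\gamma_{y,a}$ equal one number in $(0,1/2]$.

A *postprocessing rule* is any map from the law of $(Y,A_c,\widetilde Y)$ to four probabilities $p_{\tilde y,a}$. It is not told the flip probabilities. Randomized rules are covered by taking their mean output. A rule is *harmless* if its predictor $\widehat Y$ satisfies $\operatorname{Bias}_y(\widehat Y)\le\operatorname{Bias}_y(\widetilde Y)$ for both $y$ on every admissible instance. By (1), the EO method is harmless.

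### 3.2 A Lower Bound for Every Postprocessing Rule

Define
$$E(s)=1-\frac{(2-s)^2}{4-rs^2},\qquad 0\le s<2 .$$
This function is strictly increasing, with $E(0)=0$ and $E(1)=1/\rho$.

**Theorem 1 (Error of any rule vs. error of $\widehat Y_{\rm true}$).** *Fix $m\in(0,1/2]$, $s\in(0,1]$, $\eta>0$ and a postprocessing rule. If the rule is harmless, let $\gamma\in(0,1/2]$ be arbitrary. Otherwise let $\gamma=1/2$. There is an admissible instance with $\Pr[Y=1]=m$ and all flip probabilities equal to $\gamma$ on which the rule's predictor $\widehat Y$ satisfies*
$$\operatorname{Error}(\widehat Y)\ge ms-\eta,\qquad\text{while}\qquad \operatorname{Error}(\widehat Y_{\rm true})=mE(s).$$

Taking $s=1$ shows that no rule can guarantee a factor below $\rho$ or an additive loss below $m/(4-r)$.

### 3.3 A Rule That Attains the Lower Bound

Let $\hat x_a$ and $\hat n_a$ be the false positive and false negative rates of $\widetilde Y$ in the observed group $A_c=a$. Call the observed groups *ordered* if one of them is strictly worse in both rates. Put
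$$\hat\xi=\frac{\max_a\hat x_a}{r},\qquad \hat\nu=\max_a\hat n_a,\qquad \hat C=\hat\xi+\hat\nu,\qquad 
D=\begin{cases}2\hat C-1&\text{if ordered,}\\ \hat C+\hat\xi-1&\text{otherwise.}\end{cases}$$
Define
$$B(s)=\frac{4(3-r-s)}{(3-r)(4-rs^2)},\qquad 
\beta=\begin{cases}0&\text{if }\hat C\ge1,\\ B(\hat C)&\text{if }\hat C<1,\ D\le0,\\ \min\Big\{B(\hat C),\ \dfrac1{(3-r)D}\Big\}&\text{if }\hat C<1,\ D>0.\end{cases}$$
The number $\beta$ lies in $[0,1]$ and depends only on the training distribution. For $b\in[0,1]$, let $\widehat Y_b$ output $\widehat Y_{\rm corr}$ with probability $b$ and $-1$ otherwise. This amounts to multiplying the four EO probabilities by $b$.

**Theorem 2 (Optimal error guarantees).** *On every admissible instance,*
$$\operatorname{Error}(\widehat Y_\beta)\le\frac{4-r}{3-r}\,\operatorname{Error}(\widehat Y_{\rm true}),\qquad 
\operatorname{Error}(\widehat Y_{\beta/\rho})\le\operatorname{Error}(\widehat Y_{\rm true})+\frac{m}{4-r}.$$
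*Both predictors satisfy the bias bound (1).*

By Theorem 1, both constants are optimal for every $m$. They are optimal even among rules with no fairness guarantee, so keeping (1) costs nothing in worst-case error.

### 3.4 Error of the Unmodified Equalized Odds Predictor

**Theorem 3 (Worst-case error of $\widehat Y_{\rm corr}$).** *The following hold for admissible instances.*

*(a) $\operatorname{Error}(\widehat Y_{\rm corr})\le2\operatorname{Error}(\widehat Y_{\rm true})$. No smaller constant works for all instances, even if $(A,A_c)$ is independent of $Y$.*

*(b) If $\operatorname{Error}(\widehat Y_{\rm true})=mE(s)$ with $s\in[0,1)$, then $\operatorname{Error}(\widehat Y_{\rm corr})\le ms$.*

Part (b) matches Theorem 1 at every value of $\operatorname{Error}(\widehat Y_{\rm true})$ below $m/\rho$. For balanced labels it says that an error of $\varepsilon<1/3$ can grow to $\varepsilon/(1-\varepsilon)$ and no further. For accurate predictors, the violation of (2) is therefore of second order.

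Large violations also require that a substantial fraction of some observed label–group cell be mislabeled. For small $\gamma$, Theorem 1 arranges this by making two cells rare. The next lemma shows that something of this kind is necessary.

**Lemma 1 (Small contamination).** *On an admissible instance, let $\lambda=\max_{y,a}\Pr[A\ne a\mid Y=y,A_c=a]$. Then $\operatorname{Error}(\widehat Y_{\rm corr})\le\operatorname{Error}(\widehat Y_{\rm true})+2\lambda$.*

Finally, we determine how far the hypotheses on base rates and noise in Theorem 2 of Awasthi et al. can be weakened.

**Theorem 4 (When noise never costs accuracy).** *Fix a law of $(Y,A,A_c)$ satisfying Assumptions I(b). Inequality (2) holds for every $\widetilde Y$ that makes the instance admissible if and only if one of the following is true:*

1. *$A_c=A$ almost surely;*
2. *$A$ is independent of $(Y,A_c)$;*
3. *$Y$ is uniform and independent of $(A,A_c)$.*

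Case 3 allows unequal group sizes and group-dependent flip probabilities. If the attribute is noisy but informative, any departure from case 3 makes (2) fail for some $\widetilde Y$.

### 3.5 Intuition behind the Bounds

There are two different ways to lose accuracy.

First, noise can hide an improvement. Suppose almost all positives belong to group 0, almost all negatives belong to group 1, and $\widetilde Y$ errs only on these two large cells. EO with the true attribute raises the acceptance rate of group 0 and lowers that of group 1, which reduces the error. After flipping, points from the large cells swamp the two rare cells and $\widetilde Y$ looks fair. A harmless rule must allow for the possibility that it is fair, so it cannot make this correction.

Second, the training error can be too optimistic. Suppose a small group produces all false positives, and most of the population is recorded as belonging to it. EO then raises the false positive rate of the large group to about the population average. At test time the original false positives are still there, so their total nearly doubles.

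Mixing with a constant limits the second loss but worsens the first. The weight $\beta$ is chosen so that neither exceeds the unavoidable factor $\rho$.

## 4 RELATED WORK

**Equalized Odds.** The description of derived predictors by convex regions of error rates is due to Hardt et al. (2016). Our Lemma 2 restates it in convenient coordinates. Woodworth et al. (2017) bound the error of the derived predictor by the error plus the bias of the given one, and Lemma 1 applies their idea. The closest work is Awasthi et al. (2020), which supplies the model, the assumptions and the questions. We know of no earlier sharp bound on the violation of (2), and of no proof of (2) beyond their symmetric case.

**Fairness with a Noisy Attribute.** Lamy et al. (2019), Mozannar et al. (2020) and Celis et al. (2021a) correct the fairness constraints using known or estimated noise rates. Wang et al. (2020) use bounds on the noise or auxiliary data. Bharti et al. (2023) control the worst-case bias given the error rates of an attribute predictor. The rules studied here have no such information.

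**Lower Bounds under Adversarial Corruption.** Celis et al. (2021b) and Konstantinov and Lampert (2022) prove lower bounds for fair learning that become stronger when groups are rare. Blum et al. (2024) show that malicious noise can force a constant accuracy loss under equalized odds. For other fairness notions, they gain robustness by mixing a classifier with a coin toss, a device we also use. The adversaries in these papers need not respect Assumptions I, so their lower bounds do not give ours. The technique of indistinguishable instances goes back to Kearns and Li (1993).

## 5 AN EXAMPLE WITH UNIFORM BASE RATES

The EO method can exceed the optimal constants $3/2$ and $1/6$ even when all base rates are $1/4$. Let $0<c<1/3$. Give $\widetilde Y$ the false positive and false negative rates $(0,1-c)$ in group 0 and $(1-c,0)$ in group 1. Set $\gamma_{1,0}=\gamma_{-1,1}=\gamma<1$, and set the other two flip probabilities to zero.

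The observed rates are $(k,1-c)$ and $(1-c,k)$, where $k=\gamma(1-c)/(1+\gamma)$. If $k>c$, then $\widetilde Y$ looks worse than chance in both groups, and EO inverts it. Applying Lemma 2 to $\widetilde Y$ with the true attribute, and to $-\widetilde Y$ with the corrupted one, gives
$$\operatorname{Error}(\widehat Y_{\rm true})=\frac{1-c}{2-c},\qquad \operatorname{Error}(\widehat Y_{\rm corr})=\frac12+\frac{c}{2(2-k-c)}.$$

**Table 1:** Errors in the example, rounded to three digits.

| $\gamma$ | $c$ | $\widetilde Y$ | $\widehat Y_{\rm true}$ | $\widehat Y_{\rm corr}$ | $\widehat Y_\beta$ |
|---|---|---|---|---|---|
| 0.4 | 0.20 | 0.400 | 0.444 | 0.564 | 0.500 |
| 0.9 | 0.32 | 0.340 | 0.405 | 0.618 | 0.500 |

As $\gamma\to1$ and $c\to1/3$ with $k>c$, the errors of $\widehat Y_{\rm true}$ and $\widehat Y_{\rm corr}$ tend to $2/5$ and $5/8$.

## 6 DISCUSSION

Under the assumptions that protect the bias, a noisy attribute costs a constant factor in error. That factor is $2$ for the EO method and $(4-r)/(3-r)$ for the best rule.

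It matters that $\widetilde Y$ is binary. Consider a score that equals 1 on negatives and 2 on positives in group 0, and 2 on negatives and 3 on positives in group 1. With the true attribute it can be thresholded without error. Under the base rates in the proof of Theorem 1, almost all points have score 2. With $\gamma=1/2$, the group-swapping argument of that proof forces every rule to have error at least $m-\eta$. So no finite factor exists for three-valued scores.

We have not determined the worst additive loss of the unmodified method, which is at least $9/40$ by Section 5. The optimal constants for more than two groups also remain open.

## A APPENDIX

### A.1 List of Notation

We measure errors in units of $m$. A hat on a rate, or on a quantity computed from rates, means that $A_c$ replaces $A$.

| Symbol | Meaning |
|---|---|
| $z_a=(x_a,n_a)$ | false positive and false negative rates of $\widetilde Y$ in group $A=a$ |
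| $\Delta_a$ | $1-x_a-n_a$, which is positive by Assumption II |
| $\bar x,\ \bar n$ | the rates of $\widetilde Y$ in the whole population |
| $x^*,\ n^*$ | $\max_a x_a$ and $\max_a n_a$ |
| $\xi,\ \nu,\ C$ | $x^*/r$, $\ n^*$, $\ \xi+\nu$ |
| $w_a^\pm$ | $\Pr[A=a\mid Y=\pm1]$ |
| $\lambda_a^\pm$ | $\Pr[A\ne a\mid Y=\pm1,A_c=a]$ |
| $L(x,n)$ | $x/r+n$, the error of a predictor with rates $(x,n)$, divided by $m$ |
| $g$ | $1-\operatorname{Error}(\widehat Y_{\rm true})/m$, which lies in $[0,1]$ |
| $\tau$ | $\operatorname{Error}(\widehat Y_{\rm corr})/m$ |

### A.2 Proofs

We start with some facts about the noise and the linear program.

Assumptions I(a) gives
$$\hat x_a=(1-\lambda_a^-)x_a+\lambda_a^-x_{1-a},\qquad \hat n_a=(1-\lambda_a^+)n_a+\lambda_a^+n_{1-a}.$$
By Assumptions I(b), $\gamma_{y,1-a}\le1-\gamma_{y,a}$, so Bayes' rule gives $\lambda_a^\pm\le w_{1-a}^\pm$. Hence
$$x_a\le x_{1-a}\quad\Longrightarrow\quad x_a\le\hat x_a\le\bar x\le\hat x_{1-a}\le x_{1-a}, \tag{3}$$
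and likewise for $n$. In particular, $\hat C\le C$.

Put $d_a=p_{1,a}-p_{-1,a}\in[-1,1]$. Postprocessing acts on the rates of group $a$ by
$$T_a(x,n)=(X_a(x),N_a(n))=(p_{-1,a}+d_ax,\ 1-p_{1,a}+d_an).$$
This map sends $[0,1]^2$ into itself and multiplies $1-x-n$ by $d_a$. We call the result an *image* of $(x,n)$. EO trained with $A_c$ minimizes $L$ over the common images $(x^\circ,n^\circ)=T_0(\hat z_0)=T_1(\hat z_1)$. The constant $-1$ is feasible, so the optimum satisfies $L(x^\circ,n^\circ)\le1$.

The test rates of $\widehat Y_{\rm corr}$ in group $a$ are
$$x_a'=x^\circ+d_a(x_a-\hat x_a),\qquad n_a'=n^\circ+d_a(n_a-\hat n_a).$$
Its overall test rates are $x'=\sum_aw_a^-x_a'$ and $n'=\sum_aw_a^+n_a'$. Therefore
$$\tau=L(x',n')=L(x^\circ,n^\circ)+\sum_ad_a\Big[\frac{w_a^-(x_a-\hat x_a)}r+w_a^+(n_a-\hat n_a)\Big]. \tag{4}$$
Also, $x^\circ=(1-\lambda_a^-)x_a'+\lambda_a^-X_a(x_{1-a})\ge w_a^-x_a'$. Summing over $a$, and arguing in the same way for $n$, we get
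$$x'\le2x^\circ,\qquad n'\le2n^\circ. \tag{5}$$

We need four auxiliary lemmas.

**Lemma 2.** *Let $z_0,z_1\in[0,1]^2$ have $\Delta_0,\Delta_1>0$. Define their* vertex *by*
$$v=\frac{(\Phi,\Psi)}{1+\Phi+\Psi},\qquad \Phi=\max_a\frac{x_a}{\Delta_a},\qquad \Psi=\max_a\frac{n_a}{\Delta_a}.$$

*(i) A point $(x,n)$ with $\Delta=1-x-n>0$ is an image of $z_a$ if and only if $x/\Delta\ge x_a/\Delta_a$ and $n/\Delta\ge n_a/\Delta_a$. The map is then unique, and $d_a=\Delta/\Delta_a\in(0,1]$.*

*(ii) The vertex is a common image, and $v\le(x^*,n^*)$ coordinatewise. In the maps to $v$, a group attaining $\Phi$ has $p_{-1,a}=0$, and a group attaining $\Psi$ has $p_{1,a}=1$. A group attaining both has $z_a=v$ and is left unchanged. This applies in particular when $z_a=(x^*,n^*)$.*

*(iii) The minimum of $L$ over common images is $\min\{1,L(v)\}$. If $L(v)<1$, then $v$ is the only minimizer.*

*Proof.* (i) The map must have $d_a=\Delta/\Delta_a$, $p_{-1,a}=x-d_ax_a$ and $1-p_{1,a}=n-d_an_a$. The last two numbers sum to $1-d_a<1$. So they are probabilities exactly when both are nonnegative, and then $d_a\le1$.

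(ii) At $v$ we have $x/\Delta=\Phi$ and $n/\Delta=\Psi$, so the claims about the maps follow from (i). If $a$ attains $\Phi$, then $1+\Phi+\Psi\ge1/\Delta_a$ shows that the first coordinate of $v$ is at most $x_a$. The second coordinate is symmetric.

(iii) A common image with $\Delta\le0$ has $L\ge x+n\ge1$, and the common image $(0,1)$ has $L=1$. A common image with $\Delta>0$ equals $\theta v+(x-\Phi\Delta,\,n-\Psi\Delta)$, where $\theta=\Delta(1+\Phi+\Psi)$. By (i), the second summand is nonnegative, and its coordinates sum to $1-\theta$. Thus $\theta\le1$ and $L(x,n)\ge\theta L(v)+1-\theta$. $\square$

Suppose $\hat\Delta_0,\hat\Delta_1>0$. If $L(\hat v)\ge1$, then $\widehat Y_{\rm corr}$ is constant. Otherwise $(x^\circ,n^\circ)=\hat v$, and we call $\widehat Y_{\rm corr}$ a *vertex solution*. Whenever $\hat C<1$, both $\hat\Delta_a$ are positive and $L(\hat v)\le\hat C$, so $\widehat Y_{\rm corr}$ is a vertex solution.

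**Lemma 3.** *On $[0,2)$ the following hold.*

*(i) $E$ is strictly increasing, $E(s)\ge s/2$, and $1-\rho E(s)=(1-s)B(s)$.*

*(ii) $B$ is positive and nonincreasing, $B(0)=1$, and $B(1)\le2/(3-r)$.*

*(iii) $sB(s)\le B(1)$ for $s\le1$, and $sB(s)\ge B(1)$ for $s\ge1$.*

*Proof.* (i) The derivative of $E$ has the sign of $2-rs>0$. Next, $1-E(s)\le(2-s)/(2+s)\le1-s/2$. The identity follows from
$$(4-r)(2-s)^2-(4-rs^2)=4(1-s)(3-r-s).$$

(ii) The derivative of $B$ has the sign of
$$-4+r\big(2s(3-r)-s^2\big)\le-4+r(3-r)^2=-(1-r)^2(4-r)\le0.$$
The other claims follow from the definition of $B$.

(iii) The difference $sB(s)-B(1)$ has the sign of
$$q(s)=(4-r)s(3-r-s)-(2-r)(4-rs^2).$$
This quadratic is concave, with $q(1)=0$ and $q(2)=2r(1-r)\ge0$. Hence $q\le0$ on $[0,1]$ and $q\ge0$ on $[1,2]$. $\square$

**Lemma 4.** *We have $g>0$ if and only if $x_a<r(1-n_a)$ for both $a$. In that case $\xi,\nu<1$ and*
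$$g\le\frac{(1-\xi)(1-\nu)}{1-r\xi\nu}\le1-E(C). \tag{6}$$
*Both inequalities are equalities if $z_0=(0,s/2)$ and $z_1=(rs/2,0)$ with $s\in(0,1]$.*

*Proof.* Put
$$U=\frac{\Phi}{1+\Phi}=\max_a\frac{x_a}{1-n_a}\ge x^*,\qquad V=\frac{\Psi}{1+\Psi}=\max_a\frac{n_a}{1-x_a}\ge n^*.$$
Substitution gives
$$1-L(v)=\frac{(1-U/r)(1-V)}{1-UV}.$$
By Lemma 2(iii), $g$ is the positive part of this expression. It is positive exactly when $U<r$.

On $[0,r]\times[0,1)$ the expression is nonincreasing in both $U$ and $V$, which gives the first inequality in (6). The middle term of (6) equals $(1-C+P)/(1-rP)$ with $P=\xi\nu$. It increases with $P$, and $P\le C^2/4$, which gives the second inequality. In the stated example, $U=x^*$, $V=n^*$ and $\xi=\nu$. $\square$

**Lemma 5.** *Let $\widehat Y_{\rm corr}$ be a vertex solution, and read $0/0$ as $0$.*

*(i) $x'\le2\hat x^*-(\hat x^*)^2/x^*$ and $n'\le2\hat n^*-(\hat n^*)^2/n^*$. Consequently,*
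$$\tau\le2\hat C-\frac{\hat C^2}{C}=C-\frac{(C-\hat C)^2}{C}\le C.$$

*(ii) If $\hat C<1$, then $\tau-1\le\max\{\hat C/2,\,D\}$.*

*Proof.* (i) Say $x_0\le x_1$, so that $\hat x^*=\hat x_1$. Lemma 2 gives $x^\circ\le\hat x_1$ and $0<d_a\le1$. With (3), this yields $x_0'\le\hat x_1$ and $x_1'\le x_1$. Also $w_1^-x_1\le\bar x\le\hat x_1$. Hence
$$x'\le\hat x_1+w_1^-(x_1-\hat x_1)\le\hat x_1+\frac{\hat x_1}{x_1}(x_1-\hat x_1).$$
The bound on $n'$ is symmetric. Together they give $\tau\le2\hat C-\hat\xi^2/\xi-\hat\nu^2/\nu$, and the Cauchy–Schwarz inequality finishes the proof.

(ii) If the observed groups are ordered, then (i) gives $\tau\le2\hat C=1+D$. Assume they are not, so that $D=2\hat\xi+\hat\nu-1$. Let group $i$ attain $\hat\Phi$, and let $j=1-i$.

**Case 1: $i$ does not attain $\hat\Psi$.** Then $p_{-1,i}=0$ and $p_{1,j}=1$. The true positive rate of group $i$ is multiplied by $d_i$, and that of group $j$ does not decrease. So $1-n'\ge d_i(1-\bar n)\ge d_i(1-\hat\nu)$. By (5), $x'\le2x^\circ=2d_i\hat x_i\le2d_ir\hat\xi$. Thus $\tau-1\le d_iD\le\max\{0,D\}$.

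**Case 2: $i$ attains $\hat\Psi$.** Then $\hat v=\hat z_i$, and group $i$ is left unchanged. We claim that
$$\hat n_i\le\hat n_j\ \Longrightarrow\ n'\le\hat n^*(1+\hat x^*),\qquad\quad \hat x_i\le\hat x_j\ \Longrightarrow\ x'\le\hat x^*(1+\hat n^*). \tag{7}$$
By symmetry it suffices to prove the first implication. If $\hat n_i\le\hat n_j$, then
$$n'=\bar n+w_j^+\big[\hat n_i-\hat n_j+(1-d_j)(\hat n_j-n_j)\big]\le\bar n+(1-d_j)\,w_j^+(\hat n_j-n_j).$$
If $\hat n_j\le n_j$, this is at most $\bar n\le\hat n^*$. Otherwise $n_j<n_i$, and (3) forces $\hat n_j=\bar n=\hat n_i=\hat n^*$. In that case the number $Q=w_j^+(\bar n-n_j)=w_i^+(n_i-\bar n)$ satisfies
$$Q=(1-\bar n)Q+\bar nQ\le(1-\bar n)w_j^+\bar n+\bar nw_i^+(1-\bar n)=\bar n(1-\bar n).$$
Moreover, $d_j=\hat\Delta_i/\hat\Delta_j\ge1-\hat x_i/(1-\bar n)$. So $(1-d_j)Q\le\hat x_i\bar n$, which proves (7).

Since the groups are not ordered, one of the two hypotheses in (7) holds. We combine it with (i), using $x^*,n^*\le1$.

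If $\hat n_i\le\hat n_j$, then
$$\tau\le2\hat\xi-r\hat\xi^2+\hat\nu(1+r\hat\xi)=\hat C+\hat\xi+r\hat\xi(\hat\nu-\hat\xi).$$
For $\hat\nu\le\hat\xi$, this is at most $1+D$. For $\hat\nu>\hat\xi$, we use $r\le1$ and $\hat\nu<1-\hat\xi$ to bound it by $\hat C+2\hat\xi(1-\hat\xi)\le\hat C+1/2$.

If $\hat x_i\le\hat x_j$, then
$$\tau\le\hat\xi(1+\hat\nu)+2\hat\nu-\hat\nu^2=\hat C+\hat\nu(1+\hat\xi-\hat\nu)\le\hat C+2\hat\nu(1-\hat\nu)\le\hat C+\tfrac12.$$
Finally, $\hat C+1/2\le1+\hat C/2$. $\square$

We now turn to the results of Section 3.

**Proof of Theorem 1.** Let $\delta\in(0,1/2)$. Choose
$$w_1^+=w_0^-=\delta,\qquad z_0=(0,s/2),\qquad z_1=(rs/2,0),$$
and flip $A$ with probability $\gamma$, independently of everything else. This instance is admissible, and $\operatorname{Error}(\widehat Y_{\rm true})=mE(s)$ by Lemma 4.

Put $z^*=(rs/2,s/2)$. The four deterministic postprocessing maps give $L(T(z^*))$ the values $s$, $1$, $1/r$ and $1+1/r-s$. By linearity,
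$$L(T(z^*))\ge s\quad\text{for every postprocessing map }T. \tag{8}$$
Let $T_0,T_1$ be the maps chosen by the rule. Counting only the errors in the two large cells gives
$$\operatorname{Error}(\widehat Y)/m\ge(1-\delta)\big[X_1(rs/2)/r+N_0(s/2)\big]. \tag{9}$$

*Harmless rules.* Put $\kappa=\delta/\gamma$. Since $\Pr[A_c=a\mid Y=1]\ge\gamma$, we have $0<\Pr[A=1\mid Y=1,A_c=a]\le\kappa$. So both $\hat n_a$ lie in $[s/2-\kappa,\,s/2)$. As $\hat x_a\le s/2$, both $\hat\Delta_a$ are positive.

Consider a second instance in which $A_c$ is the true attribute and there is no noise. It is admissible and has the same training distribution, so the rule chooses the same maps. Harmlessness on this second instance gives
$$|N_0(\hat n_0)-N_1(\hat n_1)|\le|\hat n_0-\hat n_1|\le\kappa.$$
Each $N_a$ is 1-Lipschitz, so $N_0(s/2)\ge N_1(s/2)-3\kappa$. By (8) and (9), the error on the first instance is at least $m(1-\delta)(s-3\kappa)$. For small $\delta$, this is at least $ms-\eta$.

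*Arbitrary rules.* For $\gamma=1/2$, the attribute $A_c$ is a fair coin independent of $(Y,\widetilde Y)$. Exchanging the two true groups therefore changes neither the training distribution nor $\operatorname{Error}(\widehat Y_{\rm true})$. On the new instance, (9) holds with the indices 0 and 1 exchanged. The two right-hand sides sum to
$$(1-\delta)\big[L(T_0(z^*))+L(T_1(z^*))\big]\ge2(1-\delta)s.$$
So the error is at least $m(1-\delta)s$ on one of the two instances. $\square$

**Proof of Theorem 2.** We have $\operatorname{Bias}_y(\widehat Y_b)=b\operatorname{Bias}_y(\widehat Y_{\rm corr})$, so both predictors inherit (1). Also, $\operatorname{Error}(\widehat Y_b)/m=1-b(1-\tau)$. The multiplicative bound is therefore equivalent to
$$\beta(1-\tau)\ge R,\qquad\text{where}\quad R=1-\rho(1-g)=\frac{(4-r)g-1}{3-r}. \tag{10}$$
Dividing (10) by $\rho$ gives $(\beta/\rho)(1-\tau)\ge g-1/(4-r)$, which is the additive bound. It remains to prove (10).

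Lemmas 3(i) and 4 give
$$g>0\ \Longrightarrow\ C<2\ \text{ and }\ R\le(1-C)B(C). \tag{11}$$
If $\hat C\ge1$, then $\beta=0$ and $C\ge1$. Hence $R\le0$, whether or not $g=0$, and (10) holds. From now on $\hat C<1$, so Lemma 5 applies and $\beta\le B(\hat C)$.

**Case 1: $g=0$.** We must show that $\beta(\tau-1)\le1/(3-r)$. By Lemma 3,
$$\beta\hat C/2\le\hat CB(\hat C)/2\le B(1)/2\le1/(3-r).$$
The definition of $\beta$ gives $\beta D\le1/(3-r)$. Now apply Lemma 5(ii).

**Case 2: $g>0$ and $C\ge1$.** Since $C-\hat C\ge C-1\ge0$, Lemma 5(i) gives
$$\tau-1\le(C-1)-\frac{(C-1)(C-\hat C)}C=(C-1)\frac{\hat C}{C}.$$
By Lemma 3(iii), $\hat CB(\hat C)\le CB(C)$. With (11), we obtain $\beta(\tau-1)\le(C-1)B(C)\le-R$.

**Case 3: $g>0$ and $C<1$.** Put $c=1-C>0$. Lemma 5(i) gives $1-\tau\ge c$. If $\beta=B(\hat C)$, then $\beta\ge B(C)$, and (10) follows from (11).

Otherwise $D>0$ and $\beta=1/((3-r)D)$. Put $K=(4-r)g-1$. It suffices to prove $DK\le c$, and we may assume $K>0$.

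Suppose first that the observed groups are ordered. By (3), one true group is then worse in both rates. Lemma 2 gives $v=(x^*,n^*)$ and $g=c$. Since $D\le2C-1=1-2c$,
$$DK\le(1-2c)(4c-1)=c-(8c^2-5c+1)\le c.$$
The last step holds because the quadratic has negative discriminant.

Suppose now that they are not ordered. Then $D\le\hat\xi\le\xi$. We have $(1-\xi)(1-\nu)=c+\xi\nu$ and $4\xi\nu=4\xi(1-\xi)-4\xi c\le1-4\xi c$. So the first inequality in (6) yields
$$K\le\frac{(4-r)c+4\xi\nu-1}{1-r\xi\nu}\le c\,\frac{4(1-\xi)-r}{1-r\xi\nu}.$$
Therefore
$$DK\le\xi K\le c\,\frac{4\xi(1-\xi)-r\xi}{1-r\xi\nu}\le c\,\frac{1-r\xi}{1-r\xi\nu}\le c.\qquad\square$$

**Proof of Theorem 3.**

*Part (b).* Here $g=1-E(s)>0$, so Lemmas 3 and 4 give $\hat C\le C\le s<1$. By Lemma 5(i), $\tau\le C\le s$.

*Part (a), upper bound.* We must show that $\tau\le2(1-g)$. If $g=0$, then (5) gives $\tau\le2L(x^\circ,n^\circ)\le2$. So let $g>0$.

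If $\widehat Y_{\rm corr}$ is a vertex solution, then $\tau\le C\le2E(C)\le2(1-g)$. If it is not, then $C\ge\hat C\ge1$, and hence $g\le1-E(1)\le1/3$. For a constant $\widehat Y_{\rm corr}$ we have $\tau=1$, and we are done.

In the remaining case $\hat\Delta_a\le0$ for some $a$, so $x^*+n^*\ge1$. By Assumption II, no group attains both $x^*$ and $n^*$. By (3), the two terms in each bracket of (4) then have opposite signs, allowing zero. The first term has absolute value at most $w_0^-w_1^-|x_0-x_1|/r\le\xi/4$. Likewise, the second has absolute value at most $\nu/4$. Thus
$$\tau\le1+\tfrac12\max\{\xi,\nu\}.$$
The denominator $1-r\xi\nu$ in (6) is at least $1-\xi$ and at least $1-\nu$. Hence $\max\{\xi,\nu\}\le1-g$. Since $g\le1/3$, we conclude that $\tau\le1+(1-g)/2\le2(1-g)$.

*Part (a), tightness.* Let $A$ be independent of $Y$, with $\Pr[A=1]=w\in(0,1)$. Independently of $(Y,\widetilde Y)$, flip group 0 with probability $\gamma\in(0,1)$, and never flip group 1. Take $z_0=(0,0)$ and $z_1=(1/2,0)$. Then $\hat z_0=(0,0)$ and $\hat z_1=(k,0)$, where
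$$k=\frac{w}{2(w+\gamma(1-w))}<\frac12.$$
Choose $r=(1+w)k$. The observed vertex is $\hat z_1$, and $L(\hat z_1)<1$. So EO leaves group 1 unchanged and gives group 0 the rates $(k,0)$. Therefore
$$\frac{\operatorname{Error}(\widehat Y_{\rm corr})}{\operatorname{Error}(\widehat Y_{\rm true})}\ge\tau=\frac{(1-w)k+w/2}{(1+w)k}=\frac{1+\gamma(1-w)}{1+w}.$$
This tends to 2 as $w\to0$ and $\gamma\to1$. $\square$

**Proof of Lemma 1.** Let $T_0,T_1$ define $\widehat Y_{\rm true}$, with common rates $(x,n)$ and error $\varepsilon$. Each coordinate of $\hat z_a$ is within $\lambda$ of that of $z_a$. So $T_a(\hat z_a)\le(x+\lambda,n+\lambda)$ coordinatewise.

If $x+n+2\lambda\ge1$, then $m\le\varepsilon+\lambda$. Otherwise, Lemma 2(ii) gives the two points $T_a(\hat z_a)$ a common image that is at most $(x+\lambda,n+\lambda)$. By composing maps, it is also a common image of $\hat z_0$ and $\hat z_1$.

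In both cases the optimal training error is at most $\varepsilon+\lambda$. Every test rate exceeds the corresponding training rate by at most $\lambda$, which proves the claim. $\square$

**Proof of Theorem 4.**

*Sufficiency.* In case 1 the two linear programs coincide.

In case 2, both observed points equal $\bar z=(\bar x,\bar n)$, which is a convex combination of $z_0$ and $z_1$. So $\widehat Y_{\rm corr}$ is either $\widetilde Y$ or constant, and its test error equals its training error. The inequalities $x\le\Phi\Delta$ and $n\le\Psi\Delta$ hold at $z_0$ and $z_1$, and hence at $\bar z$. By Lemma 2(i), $v$ is an image of $\bar z$. Thus $\tau\le\min\{1,L(v)\}=1-g$.

In case 3 we have $r=1$ and $\lambda_a^+=\lambda_a^-=:\lambda_a$. So $\hat z_a=(1-\lambda_a)z_a+\lambda_az_{1-a}$ and $\hat\Delta_a>0$. Since $L(x,n)=x+n$, both programs are solved by their vertices. Let $d_a^{\rm true}$ and $d_a^{\rm corr}$ be the corresponding slopes. A map with slope $d$ has test error $(1-d\Delta_a)/2$ within group $a$. It therefore suffices to show that $d_a^{\rm corr}\ge d_a^{\rm true}$.

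Write $t_+=\max\{t,0\}$. By Lemma 2,
$$\frac1{d_a^{\rm true}}=\Delta_a(1+\Phi+\Psi)=1+\frac{H_a}{\Delta_{1-a}},$$
where
$$H_a=(x_{1-a}\Delta_a-x_a\Delta_{1-a})_++(n_{1-a}\Delta_a-n_a\Delta_{1-a})_+.$$
Passing to the observed points multiplies both determinants in $H_a$ by $\sigma=1-\lambda_0-\lambda_1\ge0$. Also, $\hat\Delta_{1-a}\ge\sigma\Delta_{1-a}$. Hence
$$\frac1{d_a^{\rm corr}}=1+\frac{\sigma H_a}{\hat\Delta_{1-a}}\le\frac1{d_a^{\rm true}}.$$

*Necessity.* Assume that (2) holds for all admissible $\widetilde Y$. Any $z_0,z_1\in[0,1]^2$ with $\Delta_0,\Delta_1>0$ arise from such a predictor.

**Step 1: $\lambda_a^+=\lambda_a^-$ for both $a$.** Suppose, after renaming the groups, that $\mu=\lambda_0^+-\lambda_0^-\ne0$. Choose $\delta\in\{-1/4,1/4\}$ with $\mu\delta<0$. Put
$$t_0=\tfrac12,\qquad t_1=\tfrac12+\delta,\qquad n_a=1-t_a,\qquad x_a=r(t_a+\mu\delta).$$
Then $0\le x_a<rt_a$. So the instance is admissible, and $g>0$ by Lemma 4.

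On the other hand, $\hat x_0=r(1/2+\lambda_0^+\delta)=r(1-\hat n_0)$. Every map therefore satisfies
$$L(T_0(\hat z_0))=1+(1/r-1)\,p_{-1,0}\ge1.$$
Hence $\widehat Y_{\rm corr}$ is constant and $\tau=1>1-g$, contradicting (2).

Write $\lambda_a$ for the common value, and let $\sigma=1-\lambda_0-\lambda_1\in[0,1]$. If $\sigma=1$, we are in case 1. If $\sigma=0$, then $\Pr[A=1\mid Y,A_c]$ is the constant $\lambda_0$, and we are in case 2. Assume from now on that $0<\sigma<1$.

**Step 2: $r=1$.** Suppose $r<1$. Rename the groups so that $\lambda_0w_0^+\le\lambda_1w_1^+$, which forces $\lambda_1>0$. Let $\delta=(1-r)/4$ and $\eta\in(0,1/4)$. Choose
$$x_0=x_1=r/2,\qquad n_1=\tfrac12-\eta+\lambda_1\delta,\qquad n_0=n_1-\delta.$$
These rates satisfy Assumption II. We have $\hat n_1=1/2-\eta$ and $\hat n_0=\hat n_1-\sigma\delta$. So $\hat v=\hat z_1$ and $L(\hat v)=1-\eta$. The slopes are $d_1=1$ and $d_0=\hat\Delta_1/\hat\Delta_0\in(0,1-\sigma\delta]$. By (4),
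$$\tau=1-\eta+\delta(\lambda_1w_1^+-d_0\lambda_0w_0^+)\ge1-\eta+\sigma\delta^2\lambda_1w_1^+.$$
For small $\eta$ this exceeds 1, contradicting (2).

**Step 3: $Y$ is independent of $(A,A_c)$.** Suppose that $\omega=w_0^+-w_0^-=w_1^--w_1^+$ is nonzero. After renaming the groups, $\omega>0$. For $\eta\in(0,1)$, choose $z_0=(0,1-\eta)$ and $z_1=(1-\eta,0)$. Then $\hat\Delta_0=\hat\Delta_1=\eta$. Since $r=1$, EO returns a vertex solution with $d_0=d_1=d>0$. By (4),
$$\tau=1+d\big[(1-\eta)\,\omega\,(\lambda_0+\lambda_1)-\eta\big].$$
For small $\eta$ this exceeds 1, again contradicting (2). So $A$ is independent of $Y$.

Finally, $\Pr[A=1\mid Y=y]=\lambda_0+\sigma\Pr[A_c=1\mid Y=y]$ with $\sigma>0$. Thus $A_c$ is independent of $Y$ as well. By Step 1, the conditional law of $A$ given $(Y,A_c)$ does not depend on $Y$. Hence $(A,A_c)$ is independent of $Y$, and with Step 2 we are in case 3. $\square$
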